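\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Exact Convergence Rates for Mixtures of Polynomial Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of $m$ polynomial experts of degree $k$ raises two questions: (i) how large should $m$ be for a sample of size $n$? (ii) how should a budget of parameters be divided between $m$ and $k$? We answer both by finding the order of the Kullback-Leibler risk of the maximum likelihood estimator, uniformly in $m$ and $k$ and without identifiability. Suppose the gates are logistic with unrestricted coefficients, the response is normal, Poisson or binomial with at least two trials, and the target has $\alpha\le k+1$ derivatives in $s$ variables. Then the worst-case risk is of exact order $(mJ_k)^{-2\alpha/s}+(mJ_k+m\log n)/n$, where $J_k$ is the number of coefficients of one expert. Earlier bounds charge a factor $\log n$ to every parameter. We show that it can be removed from the experts and cannot be removed from the gates. In consequence, the estimator attains the minimax rate if and only if $mJ_k\asymp n^{s/(2\alpha+s)}$ and $k$ grows at least as fast as $(\log n)^{1/s}$.
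\end{abstract}

\section{Introduction}

Mixture-of-experts (ME) models \citep{jacobs,jordan} describe the density of a response $Y$, given covariates $X\in\R^s$, as a weighted average of simple regression models. The weights, called gates, depend on $X$ and are fitted together with the experts.

We work in the framework of \citet{mj}, which extends that of \citet{jt}. The response follows a one-parameter exponential family whose parameter is a function of $X$ with $\alpha$ bounded derivatives. Each of $m$ experts replaces this function by a polynomial of degree $k$, which has $J_k=\binom{k+s}{s}$ coefficients. For the maximum likelihood estimator (MLE), Mendes and Jiang give the Kullback-Leibler rate
\begin{equation}\label{eq:mj}
O_p\Big(m^{-2\tau/s}+\frac{(mJ_k+v_m)\log n}{n}\Big),\qquad \tau=\alpha\wedge(k+1),
\end{equation}
where $v_m$ counts the gate parameters. They also state a version without the logarithm, assuming identifiability and a nonsingular Hessian. From that version they conclude that experts of fixed degree suffice for the optimal rate, and that at a fixed budget it is wasteful to raise $k$ above $\alpha-1$.

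We improve both terms of \eqref{eq:mj}. For logistic gates, where $v_m\asymp m$, we bound the expected loss by a constant times
\begin{equation}\label{eq:new}
(mJ_k)^{-2\tau/s}+\frac{mJ_k+m\log n}{n}.
\end{equation}
We then prove a matching lower bound on the risk of the MLE when $k+1\ge\alpha$ (Theorem \ref{thm:exact}). This changes the conclusions about $k$. When the gates are fitted freely, no fixed degree gives the minimax rate. Raising $k$ at a fixed budget improves the rate until $J_k$ reaches $\log n$, and costs nothing afterwards.

The later risk bounds that we know for ME models of growing size keep the logarithm on the full dimension. This is so for the oracle inequalities of \citet{montuelle} and \citet{nguyen} for Gaussian experts. The adaptive posterior rates of \citet{norets} are optimal up to logarithms. \citet{he} bound the cost of learning the gates when the experts are trained separately. The closest recent result is that of \citet{ghosh} for least squares. Their upper bound has a logarithm on both the expert and the gate parameters, their minimax lower bound has none, and the gap is left open. For mixtures without covariates, logarithms have been removed through local entropy by \citet{gassiat} and \citet{doss}. For free-knot splines a logarithm per knot is known to be necessary when the target is itself a spline; see \citet{shen}. Our lower bound differs from these minimax bounds, because it shows that the MLE overfits a fixed smooth target.

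Several of our tools are borrowed. Comparing a divergence between mixtures with moments of the mixing distribution is the approach of \citet{doss}. Suprema with a negative quadratic term are used as in \citet{liang}, and the averaging of a density with the truth as in \citet{vdg}. Hard partitions are obtained as limits of logistic gates in \citet{jt}. Proving approximation lower bounds by counting sign patterns goes back to \citet{warren}. For networks this method usually loses a logarithm, as in \citet{maiorov}. We avoid the loss by using the classical fact that the translates of an exponential polynomial span a finite-dimensional space.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the exponential family and on the fixed quantities $s,\alpha,K_0,I_0,I,p_x,\gamma$ introduced below, but never on $m,k,n$ or the target. We write $u\asymp v$ if $cv\le u\le Cv$, and $P\psi=\E\psi(X,Y)$. The $\eps_i$ are independent random signs.

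Section 2 describes the model, Section 3 states the results, and Section 4 applies them to the choice of $m$ and $k$. The proofs are in the appendices.

\section{Preliminaries}

\subsection{Target density}

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. The covariate has a density $p_x$ on $\Omega=[0,1]^s$ that is bounded above and away from zero. Consider the densities
\[
\pi_t(y)=\exp\{ya(t)+b(t)\},\qquad t\in\R,
\]
with respect to a measure $\lambda$ on $\R$, where $a$ is infinitely differentiable and $\dot a>0$. Let $\E_t$ denote expectation under $\pi_t$, and put $\varphi(t)=\E_tY$. The natural parameter space is $\mathcal N=\{z:\int e^{zy}d\lambda(y)<\infty\}$.

Fix compact intervals $I_0$ and $I$ of positive length, with $I_0$ in the interior of $I$, and fix an integer $\alpha\ge1$. Let $\W$ be the class of continuous $h:\Omega\to I_0$ whose weak derivatives of orders $1,\dots,\alpha$ are bounded by $K_0>0$. The target is $p(y|x)=\pi_{h(x)}(y)$ with $h\in\W$.

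\begin{assumption}[Moments]\label{a:mom}
For some $q>2$ and all $t,u\in I$, the point $a(u)+q\{a(t)-a(u)\}$ is in the interior of $\mathcal N$.
\end{assumption}

\begin{assumption}[Non-binary response]\label{a:three}
The support of $\lambda$ has at least three points.
\end{assumption}

If $\mathcal N=\R$, Assumption \ref{a:mom} holds for every $q$ and every $I$. This covers the Poisson and binomial families and the normal family with known variance. For gamma responses with known shape, it holds when the ratio of any two means over $I$ is less than two. Bernoulli responses are treated in Section \ref{s:binary}.

\subsection{Mixture-of-experts model}

Let $n\ge16$ and $m\le n$. Let $\mathcal G$ be a class of gates $g=(g_1,\dots,g_m)$, that is, of nonnegative measurable functions on $\Omega$ with sum one. By \emph{logistic gates} we mean the class of all
\[
g_j(x)=\frac{e^{\sigma_j(x)}}{\sum_l e^{\sigma_l(x)}},\qquad \sigma_j(x)=\nu_{j0}+\nu_j'x,
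\]
with no bound on the coefficients. The model $\F_{m,k}$ consists of the densities
\[
f(y|x)=\sum_{j=1}^m g_j(x)\,\pi_{h_j(x)}(y),
\]
where $g\in\mathcal G$, each $h_j$ is a polynomial of total degree at most $k$, and
\begin{equation}\label{eq:range}
g_j(x)\,(1+|h_j(x)|)\le n^{-3}\qquad\text{whenever }h_j(x)\notin I.
\end{equation}

Condition \eqref{eq:range} asks an expert to stay in $I$ only where it carries weight. It is weaker than the usual requirement that every $h_j$ map $\Omega$ into a fixed compact interval. The relaxation matters when $k$ grows, since a polynomial of high degree fitted on a small cell is typically very large elsewhere. Remark \ref{rem:bounded} covers the usual requirement.

\begin{definition}[Gate entropy]
The class $\mathcal G$ has entropy at most $H$ if there is a list of at most $e^H$ pairs $(g^*,B)$, each made of a gate and a set with $\Pr(X\in B)\le1/n$, with the following property. For every $g\in\mathcal G$, some listed pair satisfies $\max_j|g_j(x)-g_j^*(x)|\le n^{-3}$ for all $x\notin B$.
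\end{definition}

A single fixed gate has $H=0$. Gates that are Lipschitz in $v_m$ parameters have $H=O(v_m\log n)$ if the Lipschitz constant and the diameter of the parameter set are polynomial in $n$. Logistic gates have $H\le Cm\log n$, although their parameter set is unbounded (Lemma \ref{l:entropy}).

\subsection{Maximum likelihood estimation}

Put $S_n(f)=\sum_i\log(f/p)(Z_i)$ and $KL(p,f)=P\log(p/f)$. The likelihood need not attain its supremum. We therefore call $\hat f\in\F$ an MLE over a class $\F$ if it is measurable and
\[
S_n(\hat f)\ge\sup_{f\in\F}S_n(f)-1.
\]
All our upper and lower bounds hold for every such choice. We write $\hat f_{m,k}$ when $\F=\F_{m,k}$.

\section{Main results}

We treat the approximation error and the estimation error in turn, and then combine them. Recall that $\tau=\alpha\wedge(k+1)$.

\subsection{Approximation rate}

\begin{theorem}[Approximation rate]\label{thm:approx}
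Under Assumptions \ref{a:mom} and \ref{a:three}, with logistic gates,
\[
c\,(mJ_k)^{-2\alpha/s}-Cn^{-2}\ \le\ \sup_{h\in\W}\inf_{f\in\F_{m,k}}KL(p,f)\ \le\ C\,(mJ_k)^{-2\tau/s}.
\]
\end{theorem}

The upper bound follows from Jackson's theorem. The lower bound applies to all logistic gates, however much they overlap. It must be free of logarithms for our purpose, since a logarithm is what separates good and bad choices of $k$.

\subsection{Convergence rate}

The first result holds for any gates and for any submodel.

\begin{theorem}[Convergence rate]\label{thm:upper}
Let Assumptions \ref{a:mom} and \ref{a:three} hold, and let $\mathcal G$ have entropy at most $H$. If $\hat f$ is an MLE over a nonempty class $\F\subseteq\F_{m,k}$, then for every $h\in\W$,
\[
\E\,KL(p,\hat f)\le C\Big\{\inf_{f\in\F}KL(p,f)+\frac{mJ_k+H}{n}\Big\}.
\]
\end{theorem}

Thus each expert coefficient costs $O(1/n)$, even when experts coincide or have vanishing weight. The next result shows that for logistic gates both parts of the estimation error are really incurred.

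\begin{theorem}[Lower bound on the estimation error]\label{thm:lower}
Let $\mathcal N=\R$, let Assumption \ref{a:three} hold, and use logistic gates. For each $\gamma\in(0,1)$ there are $c_0,c,n_0>0$ with the following property. Suppose that $n\ge n_0$, $m\le n^\gamma$ and $mJ_k\le n$, and that $m\ge3$ or $J_k\ge\log n$. Put $D=mJ_k+m\log n$. Then
\[
\Pr\{KL(p,\hat f_{m,k})\ge cD/n\}\ge1/2
\]
for every constant $h\in\W$. If $(mJ_k)^{-2\tau/s}\le c_0D/n$, the same holds for every $h\in\W$.
\end{theorem}

Together these theorems give our main result. Write $\mathcal R_n(m,k)=\sup_{h\in\W}\E\,KL(p,\hat f_{m,k})$.

\begin{theorem}[Exact convergence rate]\label{thm:exact}
Let $\mathcal N=\R$, let Assumption \ref{a:three} hold, and use logistic gates. Fix $\gamma\in(0,1)$. For all large $n$, uniformly over $m\le n^\gamma$ and $k\ge\alpha-1$ with $mJ_k\le n$,
\begin{equation}\label{eq:exact}
\mathcal R_n(m,k)\asymp(mJ_k)^{-2\alpha/s}+\frac{mJ_k+m\log n}{n}.
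\end{equation}
For $k<\alpha-1$ the lower bound still holds, and the upper bound holds with $\tau$ in place of $\alpha$.
\end{theorem}

\subsection{Binary responses}\label{s:binary}

A mixture of Bernoulli laws is again Bernoulli, so a small loss does not force the experts to be near the target. A different argument removes most of the logarithm.

\begin{theorem}[Bernoulli experts]\label{thm:binary}
Let $\lambda$ be counting measure on $\{0,1\}$ and let $a$ be real analytic, as for the logit and probit links. Then the bound of Theorem \ref{thm:upper} holds with $mJ_k\log\log n$ in place of $mJ_k$. The upper bound of Theorem \ref{thm:approx} holds unchanged.
\end{theorem}

\section{Effects of $m$ and $k$}

Let $d=mJ_k$ be the number of expert coefficients. The right side of \eqref{eq:exact} equals
\begin{equation}\label{eq:budget}
d^{-2\alpha/s}+\frac dn\Big(1+\frac{\log n}{J_k}\Big).
\end{equation}
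So the division of the budget affects the rate only through the ratio $(\log n)/J_k$.

\begin{proposition}\label{pro:choice}
In the setting of Theorem \ref{thm:exact}, fix $\gamma\in(s/(s+2),1)$, and consider sequences $(m,k)$ with $m\le n^\gamma$ and $mJ_k\le n$.

I. $\mathcal R_n(m,k)=O(n^{-2\alpha/(2\alpha+s)})$ if and only if $mJ_k\asymp n^{s/(2\alpha+s)}$ and $\log n=O(J_k)$.

II. For fixed $k\ge\alpha-1$, we have $\min_m\mathcal R_n(m,k)\asymp(\log n/n)^{2\alpha/(2\alpha+s)}$. No smaller $k$ gives a better order.

III. If $k$ is fixed and $m\asymp n^{s/(2\tau+s)}$, then $\E\,KL(p,\hat f_{m,k})\asymp n^{-2\tau/(2\tau+s)}\log n$ for every $h\in\W$.
\end{proposition}

\begin{remark}
The rate in I is the minimax rate \citep{stone,yang}. Since $J_k\asymp(k+1)^s$, it requires a degree of order at least $(\log n)^{1/s}$. With a suitable degree it is attained for any number of experts from one up to order $n^{s/(2\alpha+s)}/\log n$, and for no larger order.
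\end{remark}

\begin{remark}
The choice in III is the one for which Theorem 3.3 of \citet{mj} states a rate without a logarithm, under their identifiability and Hessian conditions. Result III shows that with unrestricted logistic gates this rate fails at every target. By Theorem \ref{thm:lower}, it fails in probability as well as in expectation.
\end{remark}

\begin{remark}\label{rem:bounded}
Theorem \ref{thm:upper} applies, for all $m$ and $k$, to the submodel in which every $h_j$ maps $\Omega$ into $I$. For fixed $k$, Theorems \ref{thm:lower} and \ref{thm:exact} also hold for this submodel, with constants depending on $k$, provided $I$ contains the $(K_0e^s+1)$-neighborhood of $I_0$. The one change needed is given at the end of Appendix \ref{ap:main}.
\end{remark}

\section{Conclusion}

In a mixture of polynomial experts with freely fitted logistic gates, an expert coefficient adds order $1/n$ to the risk of the MLE, and a gate adds order $(\log n)/n$. The estimator is minimax at the right budget exactly when each expert has enough coefficients to absorb the cost of its gate.

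Three cases are not settled here. For $k<\alpha-1$ our two approximation bounds differ. For Bernoulli responses we have only an upper bound, and we do not know whether its factor $\log\log n$ is needed. For families with $\mathcal N\ne\R$, our only bound on the estimation error is the upper bound under Assumption \ref{a:mom}.

\appendix

\section{Showing the convergence rate}\label{ap:conv}

This appendix proves a uniform bound on the log-likelihood ratio, Proposition \ref{pro:key}, which is used for both the upper and the lower bound on the risk. For fixed gates, each moment of the mixing distribution ranges over a linear space, and linear spaces cost no logarithm. We prove this with exponential moments, so that a union bound over the gates adds only $H$. We keep the notation $d=mJ_k$. The published results (T1)--(T5) are stated in Appendix \ref{ap:aux}.

\subsection*{Two moments determine the loss}

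Let $R(t;u,y)=\pi_t(y)/\pi_u(y)$, and let $t_\pm$ be the endpoints of $I$. For $t\in I$ we have $e^{ya(t)}\le e^{ya(t_-)}+e^{ya(t_+)}$. Hence the function
\[
F(u,y)=C(1+|y|)^{s+6}\{R(t_-;u,y)+R(t_+;u,y)\}
\]
satisfies $|\partial_t^iR(t;u,y)|\le F(u,y)$ for $0\le i\le s+6$ and $t,u\in I$. In particular $F\ge1$. Assumption \ref{a:mom} gives $F_q:=\sup_{u\in I}(\E_uF^q)^{1/q}<\infty$. If $\mathcal N=\R$, this holds for all $q$.

Experts outside $I$ are controlled by $R^*(u,y)=\sup_{t\in\R}R(t;u,y)$. For $z\ge1$, each set $\{y:R(t;u,y)>z\}$ is empty or an open half-line, and has $\pi_u$-probability at most $1/z$. Half-lines with the same direction are nested, so $\{R^*>z\}$ has probability at most $2/z$. Therefore $\E_u\sqrt{R^*}\le3$. When $F$ and $R^*$ are evaluated at $(x,y)$, we take $u=h(x)$.

\begin{lemma}\label{l:geom}
Let $G$ be a probability measure on $I$ and let $u\in I$. Put $\pi_G=\int\pi_t\,dG(t)$, $\mu_i=\int(t-u)^idG(t)$ and $w=|\mu_1|+\mu_2$. Then $|\pi_G/\pi_u-1|\le wF$, and
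\[
cw^2\le\int(\sqrt{\pi_G}-\sqrt{\pi_u})^2d\lambda\le KL(\pi_u,\pi_G)\le Cw^2.
\]
\end{lemma}

\begin{proof}
Put $U=\pi_G/\pi_u-1$. A Taylor expansion of $R$ at $t=u$ gives $|U|\le wF$. The divergence equals $\E_u\{U-\log(1+U)\}$. The integrand is at most $U^2$ when $U\ge-1/2$. Otherwise it is at most $-\log(1+U)\le C(1+|y|)\le4C(1+|y|)U^2$. H\"older's inequality and $q>2$ give the last bound. The middle inequality is standard.

Let $\Delta^2$ be the integral in the statement. For any function $\psi$ of $y$, Cauchy-Schwarz gives
\begin{equation}\label{eq:test}
\Big|\int\psi\,(\pi_G-\pi_u)\,d\lambda\Big|\le2\Delta\sup_{t\in I}(\E_t\psi^2)^{1/2}.
\end{equation}
Take for $\psi$ the monic quadratic orthogonal to $1$ and $y$ under $\pi_u$. By Assumption \ref{a:three} it is not almost surely zero. Having mean zero, it takes a negative value, so it has real roots $y_1<y_2$. Its coefficients are continuous in $u$, so the roots are bounded uniformly over $I$.

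Put $z=a(t)-a(u)$. The difference between $e^{zy}$ and its linear interpolant at $y_1,y_2$ is $\frac12z^2e^{z\zeta}\psi(y)$, with $\zeta$ in the convex hull of $y,y_1,y_2$. By orthogonality, for $t\in I$,
\[
\E_t\psi=e^{b(t)-b(u)}\,\E_u[\psi e^{zY}]\ge cz^2\,\E_u[\psi^2e^{-C|Y|}]\ge c(t-u)^2.
\]
The last step holds because the expectation is positive and continuous in $u$. Integrating against $G$ and using \eqref{eq:test} gives $\mu_2\le C\Delta$.

Finally, \eqref{eq:test} with $\psi(y)=y$ gives $\dot\varphi(u)|\mu_1|\le C\Delta+C\mu_2$. Since $\dot\varphi(u)=\dot a(u)\mathrm{Var}_u(Y)\ge c$, we get $|\mu_1|\le C\Delta$.
\end{proof}

For $f\in\F_{m,k}$ define the following functions of $x$:
\[
\mu_{i,f}=\sum_{j:\,h_j\in I}g_j(h_j-h)^i,\qquad w_f=|\mu_{1,f}|+\mu_{2,f},\qquad e_f=\sum_{j:\,h_j\notin I}g_j\le n^{-2}.
\]
At a given $x$, let $G$ be the normalized mixing distribution of the experts in $I$. Then $f\ge(1-e_f)\pi_G$, and $\int(\sqrt f-\sqrt{\pi_G})^2d\lambda\le\int|f-\pi_G|d\lambda\le2e_f$. Lemma \ref{l:geom} and the triangle inequality for the Hellinger distance give
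\begin{equation}\label{eq:klw}
cPw_f^2-CPe_f\le KL(p,f)\le CPw_f^2+CPe_f.
\end{equation}

\subsection*{Fixed weights}

Fix measurable weights $\tilde g_j\ge0$ with $\sum_j\tilde g_j\le1$. Let $\Theta$ be the set of tuples $\theta=(h_1,\dots,h_m)$ of polynomials of degree at most $k$ such that $h_j(x)\in I$ whenever $\tilde g_j(x)>0$. For $\theta\in\Theta$, let $G_x$ put mass $\tilde g_j(x)$ at $h_j(x)$ and the remaining mass at $h(x)$. Define $\mu_1,\mu_2$ and $w_\theta$ from $G_x$ and $u=h(x)$ as in Lemma \ref{l:geom}. Put
\[
U_\theta=\pi_{G_x}/\pi_{h(x)}-1,\qquad \ell_\theta=\log(1+U_\theta/2),\qquad v_\theta=nPw_\theta^2.
\]
These are continuous in $\theta$, so the suprema below reduce to countable ones. Lemma \ref{l:geom}, applied to the average of $G_x$ and the point mass at $h(x)$, gives a constant $c_1>0$ with
\begin{equation}\label{eq:drift}
nP\ell_\theta\le-c_1v_\theta.
\end{equation}
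We truncate $\ell_\theta$ at a level $\kappa\ge1\vee(|I|+|I|^2)^2$, where $|I|$ is the length of $I$. Note that $w_\theta^2\le\kappa$.

\begin{lemma}\label{l:local}
There is a constant $A\ge1$, independent of $\kappa$ and $\tilde g$, such that each of the families $\psi_\theta=\ell_\theta\wedge\kappa$ and $\psi_\theta=w_\theta^2$ satisfies, for all $v>0$,
\begin{equation}\label{eq:local}
|\psi_\theta|\le\kappa,\qquad nP\psi_\theta^2\le Av_\theta,\qquad
\E\sup_{v_\theta\le v}\Big|\sum_i\{\psi_\theta(Z_i)-P\psi_\theta\}\Big|\le A\sqrt{dv}.
\end{equation}
\end{lemma}

\begin{proof}
On $[-1,\infty)$ the map $U\mapsto\log(1+U/2)\wedge\kappa$ is $1$-Lipschitz, vanishes at zero, and is at least $-\log2$. Also $|U_\theta|\le w_\theta F$ and $w_\theta\le C$. This gives the first two claims.

Let $\mathcal V$ be a finite-dimensional space of square-integrable functions of $x$, and suppose that $\E[\rho(X,Y)^2|X]\le\bar\rho^{\,2}$. Expanding in an orthonormal basis of $\mathcal V$ and applying Cauchy-Schwarz gives
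\begin{equation}\label{eq:linear}
\E\sup_{M\in\mathcal V,\ nPM^2\le v}\Big|\sum_i\eps_i\rho(Z_i)M(X_i)\Big|\le\bar\rho\sqrt{v\dim\mathcal V}.
\end{equation}

Expand $R(t;h(x),y)=\sum_{l\ge0}\rho_l(x,y)T_l(t)$ in the Chebyshev polynomials of $I$. Integrating by parts $s+6$ times in the associated cosine series gives $|\rho_l|\le Cl^{-s-6}F$ for $l\ge1$. Thus
\[
U_\theta=\sum_{l\ge1}\rho_lM_{l,\theta},\qquad M_{l,\theta}=\sum_j\tilde g_j\{T_l(h_j)-T_l(h)\}.
\]
The polynomial $T_l(h_j)$ has degree at most $lk$, and $J_{lk}\le l^sJ_k$. So $M_{l,\theta}$ lies in a space of dimension at most $l^sd+1$ that does not depend on $\theta$. On $I$ we have $|T_l'|\le Cl^2$ and $|T_l''|\le Cl^4$, so Taylor's formula gives $|M_{l,\theta}|\le Cl^4w_\theta$. By (T1) and \eqref{eq:linear}, the expectation in \eqref{eq:local} for $\ell_\theta\wedge\kappa$ is at most
\[
C\sum_{l\ge1}l^{-s-6}\,l^4\sqrt{l^sdv}\le C\sqrt{dv}.
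\]

Both $\mu_1$ and $\mu_2$ lie in the span $\mathcal V_0$ of the functions $\tilde g_jh^iQ$ with $0\le i\le2$ and $Q$ a polynomial of degree at most $2k$. Its dimension is at most $3\cdot2^sd$. For $w_\theta^2$, use (T1) to pass from $w_\theta^2$ to $|\mu_1|+\mu_2$, and then from $|\mu_1|$ to $\mu_1$. Conclude by \eqref{eq:linear} with $\rho=1$.
\end{proof}

\begin{lemma}\label{l:bounded}
Suppose that \eqref{eq:local} holds. For $\omega>0$ put $\eta_1=2\omega A^2e^{8\kappa\omega}$. Then
\[
\E\exp\Big(\omega\sup_\theta\Big[\sum_i\{\psi_\theta(Z_i)-P\psi_\theta\}-\eta_1v_\theta\Big]_+\Big)\le e^{d+2}.
\]
\end{lemma}

\begin{proof}
Let $Y_v$ be the supremum in \eqref{eq:local}, and put $\varrho=\omega\eta_1/2$. By (T2) and the inequality $1+xe^x\le e^{2x}$ for $x\ge0$,
\[
\log\E e^{\omega Y_v}\le\omega e^{4\kappa\omega}A\sqrt{dv}+\varrho v/2=\sqrt{d\varrho v}+\varrho v/2\le d+\varrho v.
\]
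Split $\Theta$ into the sets $\{j-1\le\varrho v_\theta<j\}$. The expectation in the lemma is then at most $1+\sum_{j\ge1}e^{d+j-2(j-1)}\le e^{d+2}$.
\end{proof}

The part of $\ell_\theta$ above $\kappa$ needs a separate argument. Bounding it through the largest response would multiply $H$ by a factor that grows with $n$.

\begin{lemma}\label{l:excess}
Let $q>2$ with $F_q<\infty$. Put $\zeta_0=F_qe^{1/q-\kappa}$, $\sigma^2=\zeta_0^2q/(q-2)$ and $\eta_2=(1+q)\sigma^2$. Then
\[
\E\exp\Big(\frac{2q}9\sup_\theta\Big[\sum_i(\ell_\theta(Z_i)-\kappa)_+-\eta_2\sum_iw_\theta(X_i)^2\Big]_+\Big)\le\exp(3\cdot2^sd).
\]
\end{lemma}

\begin{proof}
Condition on the $X_i$, and let $\mathcal V\subseteq\R^n$ be the restriction of $\mathcal V_0$ to these points. For $z\in\R^n$ define
\[
\Phi(z)=\sup_{u,u'\in\mathcal V}\sum_i\big\{\log_+(\zeta_0e^{z_i/q}w_i)-\eta_2w_i^2\big\},\qquad w_i=|u_i|+|u_i'|.
\]
This function is finite and nonnegative, and $\Phi(z)\le\Phi(z')+q^{-1}\sum_i(z_i-z_i')_+$.

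If $\ell_\theta>\kappa$, then $U_\theta>2$, so $1+U_\theta/2\le w_\theta F$. Hence $(\ell_\theta-\kappa)_+\le\log_+(e^{-\kappa}w_\theta F)$. By Markov's inequality, the conditionally independent variables $F(Z_i)$ are stochastically dominated by $F_qe^{\mathcal E_i/q}$, where the $\mathcal E_i$ are independent standard exponentials. The supremum in the lemma is therefore stochastically dominated by $\Phi(\mathcal E-\mathbf 1)$.

The cost $W$ in (T3) satisfies $W(t)\ge\frac29(t-1)_+$. Hence
\[
\tfrac{2q}9\Phi(z-\mathbf 1)\le\inf_{z'}\Big\{\tfrac{2q}9\Phi(z')+\sum_iW(z_i-z_i')\Big\}.
\]
Now (T3) and Jensen's inequality give $\E\exp\{\frac{2q}9\Phi(\mathcal E-\mathbf1)\}\le\exp\{\frac{2q}9\E\Phi(\mathcal E)\}$.

Put $\zeta_i=\zeta_0e^{\mathcal E_i/q}$. Then $\E\zeta_i^2=\sigma^2$ and $\E\log_+(\zeta_iw_i)\le\sigma^2w_i^2$. Center and symmetrize by (T1). Then remove $\log_+$ by contraction, use $w_i^2\ge u_i^2+u_i'^2$, and remove the absolute values by contraction. This gives
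\begin{align*}
\E\Phi(\mathcal E)&\le\E\sup_{u,u'\in\mathcal V}\sum_i\{2\eps_i\log_+(\zeta_iw_i)-q\sigma^2w_i^2\}\\
&\le2\,\E\sup_{u\in\mathcal V}\sum_i\{2\eps_i\zeta_iu_i-q\sigma^2u_i^2\}=\frac{2\dim\mathcal V}q.
\end{align*}
The last supremum is $(q\sigma^2)^{-1}$ times the squared length of the projection of $(\eps_i\zeta_i)_i$ on $\mathcal V$, which gives the equality. Since $\dim\mathcal V\le3\cdot2^sd$, the lemma follows.
\end{proof}

\subsection*{Estimated gates}

\begin{proposition}\label{pro:key}
Let Assumptions \ref{a:mom} and \ref{a:three} hold, and let $\mathcal G$ have entropy at most $H$.

(i) There is a random variable $\Xi\ge0$ with $\E\Xi\le C(d+H)$ such that $S_n(f)\le-cnKL(p,f)+\Xi$ for all $f\in\F_{m,k}$.

(ii) If $\mathcal N=\R$, then for each $\epsilon>0$ there are a constant $C_\epsilon$ and a random variable $\Xi\ge0$ with $\E\Xi\le\epsilon(d+H)+C_\epsilon$ such that $S_n(f)\le C_\epsilon nKL(p,f)+\Xi$ for all $f\in\F_{m,k}$.
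\end{proposition}

\begin{proof}
For each listed pair $(g^*,B)$, let $\tilde g_j(x)=g_j^*(x)$ if $x\notin B$ and $g_j^*(x)>2n^{-3}$, and let $\tilde g_j(x)=0$ otherwise. Take $f\in\F_{m,k}$ with gate $g$ and experts $\theta$, and take a pair that approximates $g$. If $\tilde g_j(x)>0$, then $g_j(x)>n^{-3}$, so $h_j(x)\in I$ by \eqref{eq:range}. Thus $\theta$ belongs to the set $\Theta$ of these weights.

Off $B$ we have $|g_j-\tilde g_j|\le3n^{-3}$, and so $|w_f-w_\theta|\le Cn^{-2}$. Both functions are bounded, and $B$ has probability at most $1/n$. By \eqref{eq:klw},
\begin{equation}\label{eq:vkl}
cnKL(p,f)-C\le v_\theta\le CnKL(p,f)+C.
\end{equation}

Put $U^\circ=\sum_{j:h_j\in I}g_j\{R(h_j;h,y)-1\}$. Then $0\le1+U^\circ\le F$ and $f/p-1\le U^\circ+n^{-2}R^*$. Off $B$ we have $|U^\circ-U_\theta|\le3n^{-2}F$, and on $B$ we have $\ell_\theta=0$. Using $\log(1+z)\le\sqrt z$, we get
\[
\frac12\log\frac fp\le\log\frac{f+p}{2p}\le\ell_\theta+1_B\log F+\frac{3F}{n^2}+\frac{\sqrt{R^*}}n.
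\]
The sum of the last two terms over the sample has expectation at most $C$. For the second term,
\[
\E\exp\Big\{q\sum_i1_B(X_i)\log F(Z_i)\Big\}\le(1+F_q^q/n)^n\le\exp(F_q^q).
\]

Write $\ell_\theta=\ell_\theta\wedge\kappa+(\ell_\theta-\kappa)_+$. Bound the sum of the first part by Lemma \ref{l:bounded} and \eqref{eq:drift}, and that of the second by Lemma \ref{l:excess}. Then compare $\sum_iw_\theta(X_i)^2$ with $(1+\eta_1)v_\theta$ by Lemma \ref{l:bounded} again. Maximize each of the resulting remainders over the listed pairs. Here we use the fact that the maximum of at most $e^H$ variables $V$, each with $\E e^{\omega V}\le e^t$, has mean at most $(H+t)/\omega$. The outcome is
\[
\tfrac12S_n(f)\le\{-c_1+\eta_1+\eta_2(1+\eta_1)\}\,v_\theta+\Xi_0,
\]
where $\Xi_0\ge0$ does not depend on $f$ and
\[
\E\Xi_0\le\Big\{\frac{3(1+\eta_2)}\omega+\frac{15\cdot2^s}q\Big\}(d+H)+F_q^q+C.
\]

For (i), take $q$ from Assumption \ref{a:mom}. Choose $\kappa$ so large that $\eta_2\le c_1/8$, and then $\omega$ so small that $\eta_1\le1\wedge(c_1/4)$. The coefficient of $v_\theta$ is at most $-c_1/2$, and \eqref{eq:vkl} finishes the proof.

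For (ii), choose $q>2$ with $15\cdot2^s/q\le\epsilon/4$, then $\kappa$ with $\eta_2\le1$, and then $\omega=24/\epsilon$. The coefficient of $v_\theta$ is a constant depending on $\epsilon$, and \eqref{eq:vkl} applies again.
\end{proof}

\section{Proof of the main results}\label{ap:main}

Two constructions are used in the proofs of Theorems \ref{thm:approx} and \ref{thm:lower}. Put $r=1\vee\lfloor(m/3)^{1/s}\rfloor$, so that $r^s\asymp m$. Divide $\Omega$ into $r^s$ equal cubes $Q$ with centers $x_Q$.

\emph{A piecewise polynomial.} By (T5) and rescaling, $h$ is within $C\{r(k+1)\}^{-\tau}$ of a polynomial of degree at most $k$ on each cube. Shrinking this polynomial toward the midpoint of $I_0$ brings its values on the cube into $I_0$ and at most doubles the error. We obtain a piecewise polynomial $\bar h:\Omega\to I_0$ with
\begin{equation}\label{eq:hbar}
\delta:=\|\bar h-h\|_\infty\le Cd^{-\tau/s}.
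\end{equation}
If $h$ is constant, we take $\bar h=h$.

\emph{Hard partitions.} Take the cubes as cells or, if $m\ge3$, cut each cube into three slabs at arbitrary values $t_Q<t_Q'$ of the first coordinate. Give each cell a polynomial of degree at most $k$ that maps the closed cube containing it into the interior of $I$. Give the three slabs of $Q$ the scores
\[
T^2(2x_Q'x-x_Q'x_Q)+T\sigma(x),\qquad \sigma(x)=t_Q-x_1,\quad0,\quad x_1-t_Q',
\]
and use $\sigma=0$ for an uncut cube. Unused experts get a constant in $I$ and the score $-T^3$. As $T\to\infty$, the gates converge to the indicators of the cells at every point off the cell boundaries. If expert $j$ belongs to $Q$, the set $\{x\in\Omega:h_j(x)\notin I\}$ is at positive distance from $Q$, so $g_j\to0$ uniformly on it. Hence \eqref{eq:range} holds for large $T$.

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Apply the hard partition to $\bar h$ and let $T\to\infty$ in \eqref{eq:klw}. Dominated convergence gives $\inf_fKL(p,f)\le C\delta^2$, which is the upper bound.

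For the lower bound, take $L\asymp d^{1/s}$ from Lemma \ref{l:signs}, and put $N=L^s$. By Hoeffding's inequality, a uniformly random $\varsigma\in\{-1,1\}^N$ agrees with a given sign pattern in more than $3N/4$ places with probability at most $e^{-N/8}$. So some $\varsigma$ differs in at least $N/4$ places from every pattern counted in that lemma.

Fix a smooth $\phi\ge0$, not identically zero, with compact support in $(0,1)^s$. Let $t_0$ be the midpoint of $I_0$, and put
\[
h(x)=t_0+c'L^{-\alpha}\sum_{z\in\{0,\dots,L-1\}^s}\varsigma_z\,\phi(Lx-z).
\]
For a small constant $c'$, this function belongs to $\W$.

Let $f\in\F_{m,k}$. The function $\sum_jg_jh_j-t_0$ has the same sign as $E(x)=\sum_je^{\sigma_j(x)}(h_j(x)-t_0)$. For each $u\in[0,1]^s$, all shifts of the array $z\mapsto E((z+u)/L)$ lie in the span of the $d$ arrays $e^{\nu_j'z/L}z^\beta$, with $j\le m$ and $|\beta|\le k$. The sign of this array therefore differs from $\varsigma_z$ for at least $N/4$ values of $z$. For each of them, $|\sum_jg_jh_j-h|\ge c'L^{-\alpha}\phi(u)$ at the point $(z+u)/L$. Summing the squares over $z$ and integrating over $u$ gives
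\[
\int_\Omega\Big(\sum_jg_jh_j-h\Big)^2dx\ge\frac{c'^2}4L^{-2\alpha}\int\phi^2\ge cd^{-2\alpha/s}.
\]
By \eqref{eq:range}, the function $\sum_jg_jh_j-h$ is within $Cn^{-2}$ of $\mu_{1,f}$. Now apply \eqref{eq:klw}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $f\in\F$. Proposition \ref{pro:key}(i) gives $cnKL(p,\hat f)\le\Xi-S_n(\hat f)\le\Xi+1-S_n(f)$. Take expectations and use $\E S_n(f)=-nKL(p,f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We show that the log-likelihood ratio reaches order $D$, and then use Proposition \ref{pro:key}(ii) to show that no density close to $p$ does so. All limits are as $n\to\infty$, uniformly in $m$, $k$ and $h$.

Put $\xi_i=Y_i-\varphi(h(X_i))$. Given $X_i$, it has mean zero, variance at least $c$ and fourth moment at most $C$. For $t,u\in I$,
\[
\log\{\pi_t(y)/\pi_u(y)\}=(y-\varphi(u))(a(t)-a(u))-KL(\pi_u,\pi_t),
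\]
and $KL(\pi_u,\pi_t)\le C(t-u)^2$. Let $\psi$ be a piecewise polynomial of degree at most $k$ on a hard partition whose boundaries contain no $X_i$. It may depend on the data. Suppose $\|\psi\|_\infty\le t_1$, where the constant $t_1$ is half the distance from $I_0$ to the complement of $I$. Applying the hard partition to $\bar h+\psi$ gives
\begin{equation}\label{eq:gain}
\sup_fS_n(f)\ge S_0-Cn\delta^2+\Gamma(\psi),
\end{equation}
where
\[
S_0=\sum_i\xi_i[a(\bar h)-a(h)](X_i),\qquad
\Gamma(\psi)=\sum_i\big\{\xi_i[a(\bar h+\psi)-a(\bar h)](X_i)-C\psi(X_i)^2\big\}.
\]
Below, either the cubes are uncut or $\psi$ is constant on each slab, so the range requirement of the construction is met. We find $\psi$ such that $\Gamma(\psi)\ge cD$ with probability tending to one.

\emph{Case 1: $J_k\ge\log n$.} Here $D\le2d$, and we let the experts fit the noise. Put $N=\lfloor k/s\rfloor+1$, and consider the Fej\'er kernel
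\[
\mathcal K(\vartheta)=\Big\{\frac{\sin(N\vartheta/2)}{N\sin(\vartheta/2)}\Big\}^2.
\]
It is a trigonometric polynomial of degree $N-1$. Its $N$ translates by multiples of $2\pi/N$ sum to one, and $\mathcal K\ge4/\pi^2$ on $[-\pi/N,\pi/N]$. For integers $0\le l\le N/8$, put $\vartheta_l=\pi/2+2\pi l/N$. Then $\frac12\{\mathcal K(\vartheta-\vartheta_l)+\mathcal K(\vartheta+\vartheta_l)\}$ is a polynomial of degree at most $N-1$ in $\cos\vartheta$. On $[-1,1]$ these polynomials are nonnegative with sum at most one. Since $\vartheta_l\in[\pi/2,3\pi/4]$, each is at least $1/5$ on an interval of length $c/N$.

Take tensor products and rescale them to each cube, setting them to zero on the other cubes. This gives at least $cd$ piecewise polynomials $\phi_l\ge0$ of total degree at most $k$, with $\sum_l\phi_l\le1$ and $P\phi_l^2\ge c/d$. Put
\[
V_l=\sum_i\xi_i\,\dot a(\bar h(X_i))\,\phi_l(X_i),\qquad V=\sum_l|V_l|.
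\]
Then $\E V_l^2\ge cn/d\ge c$. Since $\phi_l^4\le\phi_l^2$, we also have $\E V_l^4\le3(\E V_l^2)^2+C\E V_l^2\le C(\E V_l^2)^2$. H\"older's inequality gives $\E|V_l|\ge c\sqrt{n/d}$, so $\E V\ge c\sqrt{nd}$.

Replacing $Z_i$ by an independent copy changes $V$ by at most $C(|\xi_i|+|\xi_i'|)$. By the Efron-Stein inequality, $\mathrm{Var}(V)\le Cn$. As $d\ge\log n$, with probability tending to one we have $V\ge c\sqrt{nd}$ and $\sum_i|\xi_i|\le Cn$. On this event, $\psi=t\sum_l\mathrm{sign}(V_l)\phi_l$ with $0<t\le t_1$ satisfies
\[
\Gamma(\psi)\ge tV-Ct^2\sum_i(1+|\xi_i|)\ge ct\sqrt{nd}-Cnt^2.
\]
Take $t$ to be a small constant times $\sqrt{d/n}$, which is allowed because $d\le n$. Then $\Gamma(\psi)\ge cd$.

\emph{Case 2: $J_k<\log n$ and $m\ge3$.} Here $D\le2m\log n$, and we let the gates isolate runs of large residuals. The moment bounds give $\E[(\xi_i)_+|X_i]\ge c$. By the Paley-Zygmund inequality there are constants $c_2>0$ and $p_0\in(0,1)$ with $\Pr(\xi_i\ge c_2|X_i)\ge p_0$. Put
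\[
l=\Big\lceil\frac{(1-\gamma)\log n}{2\log(1/p_0)}\Big\rceil,\qquad\text{so that}\qquad p_0^l\ge p_0\,n^{-(1-\gamma)/2}.
\]
By Chernoff's bound, with probability tending to one every cube contains at least $cn^{1-\gamma}$ of the $X_i$. Condition on such a design. In each cube, order the points by their first coordinates, which are almost surely distinct, and form disjoint blocks of $l$ consecutive points.

Call a block good if $\xi_i\ge c_2$ at all its points. The blocks are good independently, each with probability at least $p_0^l$. So the probability that some cube has no good block is at most $n\exp\{-cn^{(1-\gamma)/2}/\log n\}$, which tends to zero. In each cube choose a slab that contains one good block and no other sample point. Let $\psi=t$ on these slabs and $\psi=0$ elsewhere. For a small constant $t>0$,
\[
\Gamma(\psi)\ge r^sl\,(ct-Ct^2)\ge cm\log n.
\]

\emph{Conclusion.} Under either hypothesis on $h$, \eqref{eq:hbar} gives $n\delta^2\le Cc_0D$. Also $\E S_0^2\le Cn\delta^2$ and $D\ge\log n$, so $S_0/D\to0$ in probability. If $c_0$ is small, \eqref{eq:gain} yields a constant $c_3>0$ such that $S_n(\hat f_{m,k})\ge c_3D$ with probability at least $3/4$ for large $n$.

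By Lemma \ref{l:entropy}, $d+H\le CD$. We can therefore fix $\epsilon$ in Proposition \ref{pro:key}(ii) so that $\E\Xi\le c_3D/8$ for large $n$. Then $\Xi\le c_3D/2$ with probability at least $3/4$. On the intersection of the two events, $C_\epsilon nKL(p,\hat f_{m,k})\ge c_3D/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The upper bound follows from Theorems \ref{thm:approx} and \ref{thm:upper} and Lemma \ref{l:entropy}. Since $\hat f_{m,k}\in\F_{m,k}$, Theorem \ref{thm:approx} gives $\mathcal R_n\ge cd^{-2\alpha/s}-Cn^{-2}$. If $m\ge3$ or $J_k\ge\log n$, Theorem \ref{thm:lower} with constant $h$ gives $\mathcal R_n\ge cD/n$, and we average the two bounds. Otherwise $d\le2\log n$ and $D\le4\log n$, so the first bound alone suffices for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:binary}]
Redefine $w=|\int\varphi\,dG-\varphi(u)|$, and correspondingly $w_f=|\sum_{j:h_j\in I}g_j\{\varphi(h_j)-\varphi(h)\}|$. Since $\varphi(I)$ is a compact subset of $(0,1)$, Lemma \ref{l:geom} holds with $F$ a constant. Hence \eqref{eq:klw}, \eqref{eq:drift}, \eqref{eq:vkl} and the upper bound of Theorem \ref{thm:approx} hold as before. For $\kappa\ge\log F$ we have $\ell_\theta\le\kappa$, so Lemma \ref{l:excess} is not needed.

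Put $M_\theta=\sum_j\tilde g_j\{\varphi(h_j)-\varphi(h)\}$ and $d'=d\log\log n$. We claim that
\begin{equation}\label{eq:binary}
\mathcal C:=\E\sup_{v_\theta\le v}\Big|\sum_i\eps_iM_\theta(X_i)\Big|\le C(\sqrt{d'v}+d').
\end{equation}
At each $(x,y)$, $\ell_\theta$ is a $C$-Lipschitz function of $M_\theta$ that vanishes at zero. So \eqref{eq:binary} and (T1) give \eqref{eq:local} for $\ell_\theta$, with $d'$ in place of $d$ and $v_\theta+d'$ in place of $v_\theta$. The proofs of Proposition \ref{pro:key}(i) and Theorem \ref{thm:upper} then apply with $\eta_2=0$.

To prove the claim, condition on the $X_i$ and put $\rho=1+\sup_{v_\theta\le v}\{\sum_iM_\theta(X_i)^2\}^{1/2}$. Being analytic, $\varphi$ is within $1/n$ on $I$ of a polynomial of degree $N\le C\log n$. Substitute this polynomial in the terms $\varphi(h_j)$. The supremum in \eqref{eq:binary} changes by at most one. The vector $(M_\theta(X_i))_i$ becomes a vector $z(\theta)$ of length at most $\rho$, whose entries are polynomials of degree at most $N$ in the $d$ coefficients of $\theta$.

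Let $z_1,\dots,z_K$ be such vectors at mutual distance at least $\epsilon\rho$, where $0<\epsilon\le1$. The vectors $(z_i,\rho)\in\R^{n+1}$ make mutual angles of at least $\epsilon/2$. A uniformly random hyperplane through the origin therefore separates a given pair with probability at least $\epsilon/(2\pi)$. By a union bound, some $T=d+\lceil4\pi\epsilon^{-1}\log K\rceil$ hyperplanes separate all pairs. Then (T4) gives $K\le(8eNT/d)^d$, which implies $\log K\le Cd\log(CN/\epsilon)$.

Dudley's entropy integral now bounds the conditional expectation in \eqref{eq:binary} by $C\rho\sqrt{d'}$. Since $|M_\theta|\le1$, (T1) gives $\E\rho^2\le C(1+v+\mathcal C)$. Thus $\mathcal C\le C\sqrt{d'(1+v+\mathcal C)}$, and \eqref{eq:binary} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:choice}]
I. Up to a constant, \eqref{eq:budget} is a lower bound for every $k$. At the stated rate, its first term forces $d\ge cn^{s/(2\alpha+s)}$. Its second term then forces $d=O(n^{s/(2\alpha+s)})$ and $\log n=O(J_k)$. Conversely, these conditions give $k\ge\alpha-1$ for large $n$, and \eqref{eq:exact} applies.

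II. The expression $m^{-2\alpha/s}+m\log n/n$ is smallest in order at $m\asymp(n/\log n)^{s/(2\alpha+s)}$.

III. Here $d^{-2\tau/s}=o(D/n)$, so Theorem \ref{thm:lower} applies to every $h$. The upper bound is in Theorem \ref{thm:exact}.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:bounded}]
On each cube take for $\bar h$ the Taylor polynomial of $h$ of degree $\tau-1$ at $x_Q$. It satisfies \eqref{eq:hbar} with a constant depending on $k$, and it stays within $K_0e^s$ of $I_0$ on all of $\Omega$. For fixed $k$ and large $n$, only Case 2 of the proof of Theorem \ref{thm:lower} occurs. With $t<1$, all experts constructed there map $\Omega$ into $I$. Proposition \ref{pro:key} and the approximation lower bound pass to submodels.
\end{proof}

\section{Auxiliary results}\label{ap:aux}

We use the following published results.

\begin{itemize}
\item[(T1)] \emph{Symmetrization and contraction} \citep{lt,meir}. For independent $Z_i$ and a nonrandom function $\chi$,
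\[
\E\sup_\theta\Big[\sum_i\{\psi_{i,\theta}(Z_i)-\E\psi_{i,\theta}(Z_i)\}-\chi(\theta)\Big]\le\E\sup_\theta\Big[2\sum_i\eps_i\psi_{i,\theta}(Z_i)-\chi(\theta)\Big].
\]
For real numbers $t_{i,\theta}$ and $1$-Lipschitz functions $\phi_i$,
\[
\E\sup_\theta\Big[\sum_i\eps_i\phi_i(t_{i,\theta})-\chi(\theta)\Big]\le\E\sup_\theta\Big[\sum_i\eps_it_{i,\theta}-\chi(\theta)\Big].
\]
If $\chi=0$ and $\phi_i(0)=0$, both hold with absolute values around the sums, the second with an extra factor $2$.

\item[(T2)] \citep{bousquet}. Let $V=\sup_\psi|\sum_i\{\psi(Z_i)-P\psi\}|$ over a countable class with $|\psi|\le\kappa$ and $nP\psi^2\le v$, where the $Z_i$ are i.i.d. Then for $\omega>0$,
\[
\log\E e^{\omega(V-\E V)}\le(v+4\kappa\E V)\frac{e^{2\kappa\omega}-1-2\kappa\omega}{4\kappa^2}\le\tfrac12\omega^2e^{2\kappa\omega}(v+4\kappa\E V).
\]

\item[(T3)] \citep[Lemma 1 and the Proposition of Section II]{maurey}. Let $W(t)=t^2/18$ for $|t|\le2$ and $W(t)=\frac29(|t|-1)$ otherwise. Let $\mathcal E$ have independent standard exponential coordinates. For measurable $\Psi$, put $\Psi^*(z)=\inf_{z'}\{\Psi(z')+\sum_iW(z_i-z_i')\}$. Then $\E e^{\Psi^*(\mathcal E)}\,\E e^{-\Psi(\mathcal E)}\le1$.

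\item[(T4)] \citep{warren,goldberg}. If $N\ge V$, then $N$ polynomials of degree at most $l\ge1$ in $V$ real variables realize at most $(8elN/V)^V$ sign vectors in $\{-1,0,1\}^N$.

\item[(T5)] \emph{Jackson's theorem} \citep[see][]{bagby}. Suppose that the derivatives of order $\tau$ of a function on $[0,1]^s$ are bounded by one, and that $k\ge\tau-1$. Then the function is within $C(s,\tau)(k+1)^{-\tau}$ of a polynomial of total degree at most $k$, in the supremum norm.
\end{itemize}

\begin{lemma}[Entropy of logistic gates]\label{l:entropy}
For $m\le n$, the logistic gates have entropy at most $Cm\log n$.
\end{lemma}

\begin{proof}
Put $\epsilon=1/(8n^3)$ and $T=\lceil\log(8n^4)\rceil$. To a parameter $\nu$ attach the sets $\{x:\sigma_j(x)-\sigma_l(x)>t\}$, for $j,l\le m$ and $t\in\epsilon\mathbb Z\cap[-T,T]$. Their number $M$ is at most $n^C$. Each is convex and has a convex complement.

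Divide $\Omega$ into $N^s$ equal cubes, where $N=\lceil C'Mn\rceil$. Call two parameters equivalent if their corresponding sets contain the same grid vertices. Membership of a vertex is an affine inequality in the $(s+1)m$ coordinates of $\nu$. So by (T4) there are at most $\exp(Cm\log n)$ classes.

For each class choose a representative $\nu^*$. Let $B$ be the union of the cubes of which some attached set contains some but not all vertices. A hyperplane meets at most $CN^{s-1}$ cubes. Hence $\Pr(X\in B)\le CM/N\le1/n$ if $C'$ is large.

Let $\nu$ be in the class and let $x\notin B$. By convexity, $x$ belongs to the same attached sets for $\nu$ and for $\nu^*$. Let $l$ maximize $\sigma_l(x)$, put $u_j=e^{\sigma_j(x)-\sigma_l(x)}$, and define $u_j^*$ from $\nu^*$ with the same $l$. Either $u_j$ and $u_j^*$ are both at most $e^{-T}$, or their logarithms differ by at most $\epsilon$. Thus $|u_j-u_j^*|\le2\epsilon u_j+e^{-T}$. Since $\sum_ju_j\ge1$,
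\[
\sum_j|g_j(x)-g_j^*(x)|\le\frac{2\sum_j|u_j-u_j^*|}{\sum_ju_j}\le4\epsilon+2me^{-T}\le n^{-3}.\qedhere
\]
\end{proof}

\begin{lemma}[Sign patterns]\label{l:signs}
There is an integer $K=K(s)$ with the following property. Let $d\ge1$ and $L=K^2\lceil d^{1/s}\rceil$. Consider the arrays $A:\{0,1,\dots\}^s\to\R$ whose shifts $A(\cdot+\beta)$, $\beta\in\{0,1,\dots\}^s$, span a space of dimension at most $d$. These arrays have fewer than $\exp(L^s/8)$ sign patterns on $\{0,\dots,L-1\}^s$.
\end{lemma}

\begin{proof}
Put $M=L/K$ and $N=L^s$. Order the multi-indices by total degree $|\beta|$, breaking ties lexicographically. This order is preserved by translation. Let $\Lambda$ be the set of $\beta$ such that $A(\cdot+\beta)$ is not in the span of the earlier shifts. Then $|\Lambda|\le d$, and every shift $A(\cdot+\beta')$ is a combination of shifts with $\beta\in\Lambda$ and $|\beta|\le|\beta'|$.

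A linear relation between shifts can itself be shifted. So if $\beta\in\Lambda$, every multi-index that is coordinatewise at most $\beta$ is also in $\Lambda$. It follows that $\prod_i(\beta_i+1)\le d$, and hence $\min_i\beta_i<M$.

Put $\Lambda'=\{\beta\in\Lambda:|\beta|<sL\}$. Write each point of $\{0,\dots,L-1\}^s$ as $x+My$, with $x\in\{0,\dots,M-1\}^s$ and $y\in\{0,\dots,K-1\}^s$. There are coefficients $c_{y,\beta}$, not depending on $x$, such that
\begin{equation}\label{eq:bilinear}
A(x+My)=\sum_{\beta\in\Lambda'}c_{y,\beta}\,A(x+\beta).
\end{equation}
All the points $x+\beta$, and in particular the points of $\Lambda'$, lie in the fixed set
\[
\mathcal S=\{z:\ \max_iz_i<(s+1)L,\ \min_iz_i<2M\},\qquad|\mathcal S|\le2s(s+1)^{s-1}N/K.
\]
The number of coefficients $c_{y,\beta}$ is at most $K^sd\le M^s\le N/K$.

There are at most $2^{|\mathcal S|}$ choices of $\Lambda'$. For each choice, \eqref{eq:bilinear} expresses the $N$ values of $A$ as fixed quadratic polynomials in the $c_{y,\beta}$ and the values of $A$ on $\mathcal S$. These are at most $C_sN/K$ variables, where $C_s=2s(s+1)^{s-1}+1$. For $K\ge C_s$, (T4) bounds the logarithm of the total number of patterns by $(C_sN/K)\log(32eK)$. This is less than $N/8$ when $K$ is large.
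\end{proof}

\end{document}
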